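# Large deviations for piecewise α-stable Ornstein–Uhlenbeck processes: rotationally symmetric versus cylindrical noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Pang, Wang and Xu proved a central limit theorem and a moderate deviation principle for time averages of bounded functions of piecewise α-stable Ornstein–Uhlenbeck processes, $1<\alpha<2$. Their results take the same form for rotationally symmetric and for cylindrical noise. We show that the large deviation principle (LDP) separates the two noises. Under the usual assumption that makes the drift contracting, rotationally symmetric noise gives a full LDP of Donsker–Varadhan type for every bounded Borel function, although the empirical measure is not exponentially tight. Under the same assumption, cylindrical noise gives the LDP for bounded $C^1$ functions with $|\nabla h(x)|\le |x|^{-1+o(1)}$. This exponent is sharp. If $d\ge2$ and the service and noise matrices are diagonal, then for each $\varepsilon>0$ there is a smooth bounded $h$ with $|\nabla h(x)|=O(|x|^{-1+\varepsilon})$ whose time averages satisfy no LDP.

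## 1. Introduction

Many-server queues with heavy-tailed arrivals lead, in heavy traffic, to the stochastic differential equation (SDE)

$$
dX_t=g(X_t)\,dt+\sigma\,dZ_t,\qquad g(x)=\ell-Mx+(M-\Gamma)v\,(\mathbf e'x)^+,\qquad X_0=x\in\mathbb R^d. \tag{1.1}
$$

Here $\mathbf e=(1,\dots,1)'$, $\ell\in\mathbb R^d$, $v$ is a probability vector, $\Gamma$ is a nonnegative diagonal matrix and $\sigma$ is nonsingular. As in [1], $M$ is a nonsingular M-matrix with $\mathbf e'M\ge0$. We fix $\alpha\in(1,2)$ and consider two noises:

- *cylindrical noise*: the coordinates of $Z$ are i.i.d. symmetric $\alpha$-stable processes;
- *rotationally symmetric noise*: $Z$ is the symmetric stable process with Lévy measure $C_{d,\alpha}|z|^{-d-\alpha}dz$.

They coincide when $d=1$. The following condition from [1, 10] makes $X$ exponentially ergodic.

**Assumption 1.1.** $\Gamma v\neq0$, and either $Mv\ge\Gamma v$ or $M$ is diagonal.

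For a bounded Borel function $h$, put
$$\mathcal E^x_T(h)=\frac1T\int_0^Th(X^x_t)\,dt .$$
Jin, Pang, Wang and Xu [10, Theorems 1.4 and 1.5] prove a central limit theorem and a moderate deviation principle for $\mathcal E^x_T(h)$, for all such $h$ and both noises. We ask about the next scale.

> Does $\mathcal E_T^x(h)$ satisfy a large deviation principle for every bounded $h$, and is the answer still the same for the two noises?

### 1.1. Related works

*Piecewise Ornstein–Uhlenbeck processes.* Their ergodicity was studied by Dieker and Gao [8] for Brownian noise, and by Arapostathis, Pang and Sandrić [1] for Lévy noise. That the quadratic Lyapunov function of [1] yields a pathwise contraction was observed in [10]. We rely on this contraction.

*Full LDPs.* The theory of Donsker and Varadhan [9], and its extensions by Wu [19] and by Kontoyiannis and Meyn [12], require a form of recurrence that makes the empirical measure exponentially tight. With stable noise this is available under superlinear dissipation [18]. It fails for (1.1); see Remark 1.6.

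*Local and one-sided results.* Geometric ergodicity gives large deviation estimates near the mean [11]. Irreducibility gives lower bounds, and also estimates for paths pinned to a small set at the final time [15, 6]. Liu and Wu [13] relate the rate of the lower bound to the Donsker–Varadhan entropy. Our lower bound and the identification of the rate follow these known lines. The new step is to remove the pinning.

*Counterexamples.* Markov chains on countable spaces with a bounded function that violates the LDP were constructed by Bryc and Smoleński [5] and by Bryc and Dembo [4]; see also [3]. Our example prices rare paths by counting large jumps, an idea familiar from heavy-tailed sample path large deviations [16]. Another known difference between the two noises is the failure of the Harnack inequality in the cylindrical case [2].

### 1.2. Contributions and main results

Let $P_t$ be the semigroup of $X$. Write $(u,w)\in\mathcal A$ if $u,w$ are bounded Borel functions with $P_tu-u=\int_0^tP_sw\,ds$ for all $t$. The Donsker–Varadhan functional of a probability measure $\pi$ on $\mathbb R^d$ is
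$$
I(\pi)=\sup\Big\{-\int\frac wu\,d\pi:\ (u,w)\in\mathcal A,\ \inf u>0\Big\}.
$$
For a bounded Borel function $h:\mathbb R^d\to\mathbb R^k$, define
$$
J_h(z)=\lim_{\delta\downarrow0}\ \inf\{I(\pi):|\pi(h)-z|<\delta\},\qquad z\in\mathbb R^k .
$$

**Theorem 1.2 (rotationally symmetric noise).** *Let Assumption 1.1 hold and let $Z$ be rotationally symmetric. For every bounded Borel $h:\mathbb R^d\to\mathbb R^k$, every $x$ and every Borel set $F\subset\mathbb R^k$,*
$$
-\inf_{F^\circ}J_h\le\liminf_{T\to\infty}\frac1T\log\mathbb P(\mathcal E_T^x(h)\in F)\le\limsup_{T\to\infty}\frac1T\log\mathbb P(\mathcal E_T^x(h)\in F)\le-\inf_{\bar F}J_h. \tag{1.2}
$$
*Moreover, $J_h$ is the Legendre transform of*
$$
H(\theta):=\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{T\langle\theta,\mathcal E^x_T(h)\rangle}=\sup_\pi\{\langle\theta,\pi(h)\rangle-I(\pi)\},\qquad\theta\in\mathbb R^k. \tag{1.3}
$$

For cylindrical noise the same conclusion holds when $h$ varies slowly at infinity.

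**Theorem 1.3 (cylindrical noise).** *Let Assumption 1.1 hold and let $Z$ be cylindrical. The conclusions of Theorem 1.2 hold for every bounded $h\in C^1(\mathbb R^d,\mathbb R^k)$ such that*
$$
\sup_x\,(1+|x|)^{1-\varepsilon}|\nabla h(x)|<\infty\qquad\text{for every }\varepsilon>0. \tag{1.4}
$$

The next theorem shows that no single $\varepsilon$ suffices in (1.4). It concerns diagonal $M$ and $\sigma$, the case of multiclass $G/M/n+M$ queues with independent heavy-tailed arrival streams [1].

**Theorem 1.4 (failure of the LDP).** *Let $d\ge2$, let $Z$ be cylindrical, and let $M$ and $\sigma$ be diagonal. For every $\varepsilon>0$ there is $h\in C^\infty(\mathbb R^d,[0,1])$ with $\sup_x(1+|x|)^{1-\varepsilon}|\nabla h(x)|<\infty$ such that, for every $x$,*
$$
\liminf_{T\to\infty}\frac1T\log\mathbb P(\mathcal E_T^x(h)>0.9)\ <\ \limsup_{T\to\infty}\frac1T\log\mathbb P(\mathcal E_T^x(h)\ge0.95). \tag{1.5}
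$$
*In particular, there is no rate function for which $\mathcal E_T^x(h)$ satisfies an LDP with speed $T$.*

Theorem 1.3 extends to some less regular functions. One of them gives the fraction of time during which the queue $(\mathbf e'X_t)^+$ is nonempty.

**Corollary 1.5.** *Let Assumption 1.1 hold and let $Z$ be cylindrical. Then (1.2) holds in each of the following cases:*

1. *$h$ is continuous, and $h(x)-f(x/|x|)\to0$ as $|x|\to\infty$ for a continuous function $f$ on the unit sphere;*
2. *$h=\mathbf 1_{\{\mathbf e'x>0\}}$, and the vectors $\mathbf e,M'\mathbf e,\dots,(M')^{d-1}\mathbf e$ span $\mathbb R^d$.*

For diagonal $M$, the spanning condition says that the service rates are distinct.

To our knowledge, the earlier theory gives for (1.1) only the local and one-sided estimates described above. We do not determine for which nondiagonal pairs $(M,\sigma)$ the conclusion of Theorem 1.4 persists.

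**Remark 1.6.** For either noise, the empirical measure is not exponentially tight. Let $L$ be a Lipschitz constant of $g$. One jump in $(0,1)$ gives $|X_1^x|\ge e^{2LT}$ with probability at least $ce^{-2\alpha LT}$. Moreover $|X^y_t-X^0_t|\ge e^{-Lt}|y|$, and $\sup_t\mathbb E|X^0_t|<\infty$ by Lemma 2.1. Hence, for any fixed ball and large $T$, the process spends at most two units of $[0,T]$ in that ball with probability at least $\frac c2e^{-2\alpha LT}$. So the theorems above cannot be deduced from an LDP with a good rate function on the space of probability measures on $\mathbb R^d$.

### 1.3. Notations

All solutions $X^x$ are driven by the same $Z$. We write $|\cdot|$ for the Euclidean norm, $\|h\|_\infty=\sup|h|$, and
$$
S^x_t=S^x_t(h)=\int_0^th(X^x_s)\,ds .
$$
For real $h$, the Feynman–Kac kernel is $P^h_t(x,F)=\mathbb E[e^{S^x_t};X^x_t\in F]$. Constants $c,C$ may change from line to line, and may depend on the model and on the test function.

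We call a bounded Borel function $h$ *admissible* if $Z$ is rotationally symmetric, or if $h$ is $C^1$ and satisfies (1.4). Assumption 1.1 is in force except in Section 4 and Appendix C, where it is not needed.

## 2. Ingredients for the proofs

The lemmas of this section are proved in Appendix A.

### 2.1. Contraction and transition kernels

Put $M_+=M-(M-\Gamma)v\mathbf e'$. By [1, Theorem 3.5] (see also [10, Lemma 2.1]), there is a positive definite $Q$ such that $M'Q+QM$ and $M_+'Q+QM_+$ are positive definite. Let
$$\|x\|=\langle x,Qx\rangle^{1/2},\qquad B_r=\{x:\|x\|\le r\}.$$

**Lemma 2.1.** *There are $\kappa>0$, $C_1<\infty$ and $r_0\ge2$ such that*
$$
\|X^x_t-X^y_t\|\le e^{-\kappa t}\|x-y\|,\qquad \sup_{t\ge0}\mathbb E\|X_t^0\|<\infty, \tag{2.1}
$$
*and, for $r'\ge r\ge r_0$,*
$$
\mathbb P(X^x_t\notin B_r)\le C_1/r\le1/2\qquad(x\in B_r,\ t\ge1), \tag{2.2}
$$
$$
\mathbb P(X^x_t\in B_r)\ge1/2\qquad\big(x\in B_{r'},\ t\ge\kappa^{-1}\log(2r'/r)\big). \tag{2.3}
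$$

We use two published facts about the transition kernels. Let $\varphi_s$ be the flow of $g$. For rotationally symmetric noise, $X^x_s$ has a continuous density, and
$$
c\,(1+\|z-\varphi_s(x)\|)^{-d-\alpha}\le p_s(x,z)\le C\,(1+\|z-\varphi_s(x)\|)^{-d-\alpha},\qquad s\in[1,2],\quad x,z\in\mathbb R^d. \tag{2.4}
$$
This is due to Menozzi and Zhang [14, Theorem 1.1(i)]. Their statement uses a mollified flow, which stays within a bounded distance of $\varphi_s$ because $g$ is Lipschitz.

Second, $P_t$ is strong Feller for $t>0$. For rotationally symmetric noise this follows from the continuity of the density. For cylindrical noise it follows from [17], applied to $\sigma^{-1}X$; see also [10, Section 4.2].

### 2.2. Moving the starting point

Let $A=3/(1-e^{-\kappa})$. For real $h$, $r\ge r_0$ and $l\in\mathbb N_0$, define
$$
q(r,l)=\sup_{x\in B_r,\ s\in[1,2]}\mathbb E\big[e^{S^x_{s+l}};\,E^x_{s,l}\big],
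$$
where
$$
E^x_{s,l}=\big\{X^x_t\notin B_r\text{ for all }t\in[s,s+(l-1)^+],\ \ X^x_{s+l}\in B_{2r}\big\}.
$$
Thus $q(r,l)$ is the weight of a passage that leaves $B_r$ and ends in $B_{2r}$.

**Lemma 2.2.** *Let $h$ be admissible.*

(i) *For each $r\ge r_0$ there is $C_r$ such that, for $x\in B_r$, $y\in B_{Ar}$, $t\ge1$ and Borel sets $U$,*
$$
\mathbb P(S^x_t\in U,\ X_t^x\in B_r)\le C_r\,\mathbb P(\operatorname{dist}(S^y_t,U)\le C_r,\ X^y_t\in B_{Ar}).
$$
*If $h$ is real, then also $P^h_t(x,B_r)\le C_rP^h_t(y,B_{Ar})$.*

(ii) *Let $h$ be real. For each $\delta>0$ there is $C_\delta$ such that, for all $r\ge r_0$, $s\in[1,2]$, $l\in\mathbb N_0$, $x\in B_r$ and $y\in B_{Ar}$,*
$$
\mathbb E\big[e^{S^x_{s+l}};E^x_{s,l}\big]\le C_\delta\,r^\delta\,P^h_{s+l}(y,B_{Ar}).
$$

Part (ii) says that such a passage can be repeated, at an extra cost of only $r^{o(1)}$ per repetition.

### 2.3. The pinned exponent and the Donsker–Varadhan functional

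**Lemma 2.3.** *Let $h$ be real and admissible, and put $b_r(t)=\inf_{x\in B_r}P^h_t(x,B_r)$. The limit*
$$\Lambda(h)=\lim_{t\to\infty}t^{-1}\log b_r(t)\in[-\|h\|_\infty,\|h\|_\infty]$$
*exists and does not depend on $r\ge r_0$. For $t\ge1$ and $\delta>0$,*
$$
\sup_{x\in B_r}P^h_t(x,B_r)\le C_re^{\Lambda(h)t},\qquad q(r,l)\le C_\delta\,r^\delta e^{\Lambda(h)l}, \tag{2.5}
$$
*where $C_\delta$ does not depend on $r$ or $l$.*

For any real bounded Borel $f$, submultiplicativity allows us to define
$$
\bar\Lambda(f)=\lim_{t\to\infty}t^{-1}\log\sup_x\mathbb E\,e^{S^x_t(f)}.
$$

**Lemma 2.4.** *We have $I(\pi)=\sup_f\{\pi(f)-\bar\Lambda(f)\}$, where $f$ ranges over the real bounded Borel functions.*

## 3. Proofs of Theorems 1.2 and 1.3

### 3.1. Strategy

The exponent $\Lambda(h)$ counts only paths that end in a fixed ball. By Remark 1.6, ending exponentially far away has only an exponential cost, so such paths cannot be discarded at the outset. We cut a path at its last visits to balls of radii $r,2r,4r,\dots$. Long pieces are controlled by (2.5). Short pieces are rare, because each requires a large displacement. This leads to the following result.

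**Proposition 3.1.** *If $h$ is real and admissible, then $t^{-1}\log\mathbb E\,e^{S_t^x}\to\Lambda(h)$, uniformly for $x$ in bounded sets.*

From it we deduce the variational formula in Appendix B.

**Lemma 3.2.** *If $h$ is real and admissible, then $\Lambda(h)=\sup_\pi\{\pi(h)-I(\pi)\}$.*

The lower bound of the LDP is then obtained by concatenating paths. This needs no differentiability of $\Lambda$.

### 3.2. Proof of Proposition 3.1

Fix $r\ge r_0$, $x\in B_r$ and $\lambda>\Lambda(h)$. For $\rho\ge r$ put
$$
G(\rho)=\sum_{n\ge0}e^{-\lambda n}P^h_n(x,B_\rho)\ \ge1 .
$$
By (2.5), $G(r)$ is bounded uniformly in $x\in B_r$. We compare $G(2\rho)$ with $G(\rho)$.

Let $\tau_j=\inf\{t\ge j:X^x_t\in B_\rho\}$. Suppose that $n\ge2$ and $X^x_n\in B_{2\rho}\setminus B_\rho$. Let $j$ be the largest integer in $[0,n-2]$ with $\tau_j\le j+1$; it exists because $\tau_0=0$. Put
$$s=j+2-\tau_j\in[1,2],\qquad l=n-j-2.$$
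By right continuity, $X^x_{\tau_j}\in B_\rho$. If $l\ge1$, the maximality of $j$ shows that the path avoids $B_\rho$ on $[j+2,n-1]$. If $l=0$, then $X^x_{j+2}=X_n^x\notin B_\rho$. In both cases the path shifted by $\tau_j$ belongs to the event $E_{s,l}$ at level $\rho$. The strong Markov property gives
$$
P^h_n(x,B_{2\rho}\setminus B_\rho)\le\sum_{j=0}^{n-2}\mathbb E\big[e^{S^x_{\tau_j}};\tau_j\le j+1\big]\,q(\rho,n-j-2).
$$
By the strong Markov property and (2.2),
$$
\mathbb E\big[e^{S^x_{\tau_j}};\tau_j\le j+1\big]\le2e^{2\|h\|_\infty}P^h_{j+2}(x,B_\rho).
$$
The terms $n=0,1$ contribute at most $C/\rho$ to $G(2\rho)-G(\rho)$, again by (2.2). Summing over $n$, we get
$$
G(2\rho)\le G(\rho)\Big(1+\frac C\rho+C\sum_{l\ge0}e^{-\lambda l}q(\rho,l)\Big). \tag{3.1}
$$

Put $\beta=\lambda-\Lambda(h)>0$ and $D=2\|h\|_\infty+1$. The event $E^y_{s,l}$ at level $\rho$ requires $X^y_s\notin B_\rho$. Hence (2.2) and (2.5) give, respectively,
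$$
e^{-\lambda l}q(\rho,l)\le C\rho^{-1}e^{Dl},\qquad e^{-\lambda l}q(\rho,l)\le C_\delta\,\rho^\delta e^{-\beta l}.
$$
Use the first bound for $l\le(2D)^{-1}\log\rho$. Use the second, with $\delta=\beta/(4D)$, for larger $l$. Then
$$
\sum_{l\ge0}e^{-\lambda l}q(\rho,l)\le C\rho^{-1/2}+C\rho^{-\beta/(4D)}.
$$
Therefore the factors in (3.1) have a finite product over $\rho=r,2r,4r,\dots$. By monotone convergence,
$$
\sup_{x\in B_r}\sum_{n\ge0}e^{-\lambda n}\,\mathbb E\,e^{S^x_n}<\infty .
$$
Since $h$ is bounded, $\sup_{x\in B_r}\mathbb E\,e^{S_t^x}\le Ce^{\lambda t}$ for all real $t\ge0$. In the other direction, $\mathbb E\,e^{S^x_t}\ge b_r(t)$. Letting $\lambda\downarrow\Lambda(h)$ finishes the proof. ∎

### 3.3. Proof of the two theorems

Let $h:\mathbb R^d\to\mathbb R^k$ be admissible. Each $\langle\theta,h\rangle$ is admissible, so Proposition 3.1 and Lemma 3.2 give (1.3), with $H(\theta)=\Lambda(\langle\theta,h\rangle)$.

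The function $z\mapsto\inf\{I(\pi):\pi(h)=z\}$ is convex and nonnegative, and its Legendre transform is $H$. Its lower semicontinuous envelope $J_h$ therefore equals $H^*$. The upper bound in (1.2) is now the upper bound of the Gärtner–Ellis theorem [7, Theorem 2.3.6(a)].

For the lower bound, choose $r\ge r_0$ with $x\in B_r$. Let $U(z,\delta)$ be the open ball in $\mathbb R^k$, and put
$$
\Pi_t(U)=\mathbb P(S^x_t/t\in U,\ X^x_t\in B_r),\qquad J_0(z)=-\lim_{\delta\downarrow0}\limsup_{t\to\infty}\frac1t\log\Pi_t(U(z,\delta)).
$$
The function $J_0$ is nonnegative and lower semicontinuous. By Lemma 2.2(i) and (2.3), there are $t_0$ and $C$ such that, for all $y\in B_r$ and $t\ge1$,
$$
\Pi_t(U(z,\delta))\le C\,\mathbb P\big(|S^y_{t+t_0}-tz|\le\delta t+C,\ X^y_{t+t_0}\in B_r\big).
$$
So if $J_0(z)<\infty$ and $\delta>0$, there is a block length $\tau$ with
$$
\inf_{y\in B_r}\mathbb P\big(|S^y_\tau/\tau-z|\le2\delta,\ X^y_\tau\in B_r\big)\ge e^{-(J_0(z)+\delta)\tau}.
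$$

Let $\tilde z$ be another point with $J_0(\tilde z)<\infty$, let $\tilde\tau$ be its block length, and let $p\in[0,1]$. Fill $[0,T]$ with $\lfloor p(T-1)/\tau\rfloor$ blocks of the first kind, $\lfloor(1-p)(T-1)/\tilde\tau\rfloor$ blocks of the second kind, and a last interval. That interval has length in $[1,1+\tau+\tilde\tau]$, so (2.2) applies to it. The Markov property gives
$$
\liminf_{T\to\infty}\frac1T\log\Pi_T\big(U(pz+(1-p)\tilde z,3\delta)\big)\ge-pJ_0(z)-(1-p)J_0(\tilde z)-\delta .
$$
This shows that $J_0$ is convex. With $p=1$, it also gives the lower bound in (1.2) with $J_0$ in place of $J_h$.

Finally, Lemma 2.3 gives $H(\theta)=\lim_tt^{-1}\log\int e^{t\langle\theta,z\rangle}\Pi_t(dz)$. All the $\Pi_t$ live on one compact set. Covering it by finitely many small balls yields
$$H(\theta)\le\sup_z\{\langle\theta,z\rangle-J_0(z)\}.$$
By convex duality, $J_0=J_0^{**}\le H^*=J_h$. The lower bound in (1.2) follows. ∎

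## 4. Proof of Theorem 1.4

### 4.1. Strategy and construction of the test function

We build a distant tube consisting of two pieces. One jump in the first coordinate enters the first piece, and the drift traverses it in time $a$. One jump in the second coordinate then enters the second piece, which takes time $2a$. A single passage thus collects time $3a$ with two jumps.

Restarting the second piece requires a change in both coordinates. We show that, in the long run, each jump buys only about $a$ units of time. Placing tubes at sparse scales then makes the exponential rate oscillate.

Write $M=\operatorname{diag}(m_1,\dots,m_d)$ and $W=\sigma Z$. Almost surely, each jump of $W$ changes only one coordinate. Let $L\ge\max(1,m_1,\dots,m_d)$ be a Euclidean Lipschitz constant of $g$. Fix $K>128L$ so large that $124L/K\le\varepsilon$ and
$$
\vartheta:=\alpha(K-124L)-1\qquad\text{satisfies}\qquad \tfrac45\vartheta-\log2>\tfrac23(\alpha K+128L). \tag{4.1}
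$$

For a large integer $a$, put
$$
R=e^{Ka},\qquad \hat R=Re^{-63La},\qquad\rho=Re^{-124La}.
$$
With $\mathbf u_1,\mathbf u_2$ the first two coordinate vectors, define
$$
\gamma_1(s)=M^{-1}\ell-Re^{-m_1s}\mathbf u_1,\qquad \gamma_2(s)=\gamma_1(s)-Re^{-m_2s}\mathbf u_2 .
$$
For $s\le63a$ we have $Re^{-m_is}\ge\hat R$. Hence, for large $a$, both curves lie in $\{\mathbf e'x<0\}$ and solve $\dot\gamma=g(\gamma)$ on $(-\infty,63a]$.

Let $\mathcal D$ be the closed $\rho$-neighbourhood of $\gamma_1([0,a])\cup\gamma_2([a,3a])$. For large $a$,
$$\mathcal D\subset\{\hat R/2\le|x|\le3R\}.$$
By mollification there is a smooth $h_a:\mathbb R^d\to[0,1]$ that vanishes outside $\mathcal D$, equals $1$ on the $\rho/2$-neighbourhood of the two arcs, and satisfies $|\nabla h_a|\le C/\rho$. In particular,
$$|\nabla h_a(x)|\le C(1+|x|)^{-1+\varepsilon},$$
with $C$ independent of $a$.

**Lemma 4.1.** *For each $x$ and all sufficiently large $a$,*
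$$\mathbb P\big(\mathcal E^x_{3a}(h_a)\ge0.95\big)\ge c\,e^{-2(\alpha K+128L)a}.$$

Fix $C_2$ such that $\mathbb P(\sup_{t\le1}|W_t|\ge u)\le C_2u^{-\alpha}$ for all $u>0$. We now choose integers $0=a_0<a_1<a_2<\cdots$, with $a_1$ large. Write $R_n,\hat R_n,\rho_n,\mathcal D_n$ for the objects attached to $a_n$, and put
$$w_n=a_n+a_{n-1}+1,\qquad T_n=na_n .$$
Choosing each $a_n$ large in terms of its predecessors, we arrange that, for $n\ge1$,
$$
\hat R_{n+1}/2>3R_n, \tag{4.2}
$$
$$
e^{4\vartheta(w_1+\dots+w_{n-1})}\sum_{l=1}^4\big(C_2\rho_n^{-\alpha}e^{\vartheta w_n}\big)^l\le2^{-n}, \tag{4.3}
$$
$$
\sup_{|x|\le n}\mathbb P\Big(\sup_{t\le T_n}|X^x_t|\ge\hat R_{n+1}/2\Big)\le e^{-\vartheta T_n}. \tag{4.4}
$$
Condition (4.3) can be met because $\rho_n^{-\alpha}e^{\vartheta w_n}=e^{-a_n+\vartheta(a_{n-1}+1)}$. By (4.2), the sets $\mathcal D_n$ lie in disjoint annuli. Therefore
$$h=\sum_{n\ge1}h_{a_n}$$
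is smooth, takes values in $[0,1]$, and has the required gradient bound.

To count large moves of the noise, fix $n\ge1$ and $k\in\mathbb N_0$, and set
$$
\varsigma_0=k,\qquad\varsigma_{i+1}=\inf\{t>\varsigma_i:|W_t-W_{\varsigma_i}|\ge\rho_n\}.
$$
Call the times $\varsigma_i$ that fall in $(k,k+1]$ *$n$-alarms*. Doing this for every $k$, let $N_n(t,t']$ be the number of $n$-alarms in $(t,t']$. The families $(N_n(k,k+1])_{n\ge1}$ are i.i.d. in $k$. By the strong Markov property,
$$
\mathbb P(N_n(0,1]\ge l)\le(C_2\rho_n^{-\alpha})^l. \tag{4.5}
$$

For each $y\in\mathcal D_n$, fix a *label* $(i,s)$ with $|y-\gamma_i(s)|\le\rho_n$. Here the curves are those of scale $a_n$, with $s\in[0,a_n]$ if $i=1$ and $s\in[a_n,3a_n]$ if $i=2$. Define the potential
$$\psi(y)=i\,a_n-s.$$
Then $|\psi|\le a_n$ on $\mathcal D_n$, and $\psi(y)\ge0$ when $i=1$.

**Lemma 4.2.** *Almost surely, the following holds for all $t\ge0$ and $t'\ge t+1$. If $X^x_t\in\mathcal D_j$, $X^x_{t'}\in\mathcal D_{j'}$ and $n=\max(j,j')$, then*
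$$
1+\psi(X^x_{t'})-\psi(X^x_t)\le w_n\big(N_n(t,t']\wedge2\big)+\frac{t'-t}{20}. \tag{4.6}
$$

Both lemmas are proved in Appendix C.

### 4.2. Proof of the theorem

Lemma 4.1, applied along $T=3a_n$, gives
$$
\limsup_{T\to\infty}\frac1T\log\mathbb P(\mathcal E^x_T(h)\ge0.95)\ge-\tfrac23(\alpha K+128L). \tag{4.7}
$$

Next let $T=T_n$, with $n\ge\max(60,|x|)$. By (4.4), outside an event of probability at most $e^{-\vartheta T}$ the path visits no $\mathcal D_j$ with $j>n$ up to time $T$. Consider such a path.

Let $t_1$ be its first visit to the closed set $\bigcup_{j\le n}\mathcal D_j$, and let $t_{l+1}$ be its first visit at or after $t_l+1$. Let $V$ be the number of these times in $[0,T]$. Then $\int_0^Th(X^x_t)\,dt\le V$.

Add (4.6) over consecutive pairs $t_l,t_{l+1}\le T$. The potential telescopes. Each interval $(k,k+1]$ meets at most two of the intervals $(t_l,t_{l+1}]$, since these have length at least one. Hence
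$$
V\le1+2a_n+\frac T{20}+\sum_{k=0}^{T-1}\xi_k,\qquad \xi_k=\sum_{j\ge1}w_j\big(N_j(k,k+1]\wedge4\big).
$$

The $\xi_k$ are i.i.d. Almost surely $N_j(0,1]=0$ for all large $j$. Decompose according to the largest $j$ with $N_j(0,1]\ge1$, and the value of $N_j(0,1]\wedge4$. Then (4.5) and (4.3) give
$$\mathbb E\,e^{\vartheta\xi_0}\le1+\sum_{j\ge1}2^{-j}=2.$$

Since $n\ge60$, we have $1+2a_n\le T/20$. So on the paths under consideration, $\mathcal E^x_T(h)>0.9$ forces $\sum_{k<T}\xi_k\ge4T/5$. Chebyshev's inequality gives
$$
\mathbb P(\mathcal E^x_T(h)>0.9)\le e^{-\vartheta T}+2^Te^{-4\vartheta T/5},\qquad T=T_n .
$$
The left side of (1.5) is therefore at most $\log2-\frac45\vartheta$. Together with (4.7) and (4.1), this proves (1.5).

If an LDP held with a rate function $J$, we would have
$$
\limsup_{T\to\infty}\frac1T\log\mathbb P(\mathcal E^x_T(h)\ge0.95)\le-\inf_{[0.95,\infty)}J\le-\inf_{(0.9,\infty)}J\le\liminf_{T\to\infty}\frac1T\log\mathbb P(\mathcal E^x_T(h)>0.9).
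$$
This contradicts (1.5). ∎

## 5. Queueing functionals and examples

### 5.1. Proof of Corollary 1.5

*Step 1: approximation.* Suppose that $h$ is bounded, that (1.2) holds for bounded functions $h_n$, and that
$$
\bar\Lambda(N|h-h_n|)\to0\quad\text{as }n\to\infty,\qquad\text{for every }N>0. \tag{5.1}
$$
We claim that (1.2) holds for $h$. By Chebyshev's inequality, for each $\delta>0$,
$$
\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\log\mathbb P\big(|\mathcal E^x_T(h)-\mathcal E^x_T(h_n)|>\delta\big)=-\infty. \tag{5.2}
$$
By Lemma 2.4,
$$N|\pi(h)-\pi(h_n)|\le I(\pi)+\bar\Lambda(N|h-h_n|).$$
Hence $\pi(h_n)\to\pi(h)$ uniformly on the level sets of $I$.

Let $I(\pi)<\infty$. The lower bound for $h_n$ at the point $\pi(h_n)$, together with (5.2), gives
$$\liminf_{T\to\infty}T^{-1}\log\mathbb P(|\mathcal E^x_T(h)-\pi(h)|<3\delta)\ge-I(\pi).$$
This is the lower bound in (1.2).

For the upper bound, let $b<J_h(z)$. Choose $\delta$ such that $I(\pi)>b$ whenever $|\pi(h)-z|<4\delta$. For large $n$ we then have $J_{h_n}\ge b$ on the closed ball of radius $2\delta$ about $z$. By (5.2),
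$$\limsup_{T\to\infty}T^{-1}\log\mathbb P(|\mathcal E^x_T(h)-z|<\delta)\le-b .$$
Since $h$ is bounded, a finite covering proves the claim.

*Step 2: the first case.* Here $h$ is a uniform limit of smooth functions that are homogeneous of degree zero outside a ball. These satisfy (1.4), and uniform convergence implies (5.1).

*Step 3: the second case.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The functions
$$h_n(x)=\chi\big(n\,\mathbf e'x/\sqrt{1+|x|^2}\big)$$
satisfy (1.4). Also $|h-h_n|\le\mathbf 1_{F_n}$, where $F_n=\{x:|\mathbf e'x|\le(1+|x|)/n\}$. By the Markov property,
$$
\bar\Lambda(N\mathbf 1_{F_n})\le\log(1+e^N\omega_n),\qquad\omega_n=\sup_x\mathbb E\int_0^1\mathbf 1_{F_n}(X^x_t)\,dt .
$$
It remains to show that $\omega_n\to0$. Take points $x_n$ that attain the supremum within $1/n$. Passing to subsequences, we have two cases.

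Suppose first that $x_n\to x$. By (2.1) and Fatou's lemma, $\limsup\omega_n\le\int_0^1\mathbb P(\mathbf e'X^x_t=0)\,dt$. For $0<s<t$,
$$
\mathbf e'X^x_t=\mathbf e'X^x_{t-s}+\mathbf e'\sigma(Z_t-Z_{t-s})+\int_{t-s}^t\mathbf e'g(X^x_u)\,du .
$$
The second term is independent of the first and has a density bounded by $Cs^{-1/\alpha}$. The third has mean absolute value at most $C_xs$. For $\beta\in(1/\alpha,1)$ it follows that
$$\mathbb P(\mathbf e'X^x_t=0)\le Cs^{\beta-1/\alpha}+C_xs^{1-\beta}.$$
Letting $s\downarrow0$ shows that this probability is zero.

Suppose next that $|x_n|\to\infty$ and $x_n/|x_n|\to y_0$. By Gronwall's inequality, $X^{x_n}_t/|x_n|\to y(t)$ almost surely, where
$$\dot y=-My+(M-\Gamma)v(\mathbf e'y)^+,\qquad y(0)=y_0 .$$
By uniqueness, $y$ never vanishes. By Fatou's lemma, $\limsup\omega_n$ is at most the Lebesgue measure of the zero set of $\mathbf e'y$.

Let $t_0$ be a zero, and put $f(t)=\mathbf e'y(t_0+t)$. Then
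$$
f(t)=\mathbf e'e^{-Mt}y(t_0)+\int_0^t\mathbf e'e^{-M(t-s)}(M-\Gamma)v\,f(s)^+\,ds .
$$
By the spanning condition, the first term equals $bt^j+O(t^{j+1})$ for some $j<d$ and $b\ne0$. Gronwall's inequality gives $f(t)=O(t^j)$, and then $f(t)=bt^j+O(t^{j+1})$. So every zero is isolated from the right, and the zero set is countable. ∎

### 5.2. Two examples

**Example 5.1 (two independent Ornstein–Uhlenbeck processes).** Let $d=2$ and $\ell=0$, let $M,\Gamma,\sigma$ be identity matrices, and take cylindrical noise. The coordinates are independent solutions of $dX^i_t=-X^i_t\,dt+dZ^i_t$. By Theorem 1.2 with $d=1$, each coordinate satisfies the LDP for all bounded Borel functions. By Theorem 1.4, the pair violates it for a smooth bounded function.

**Example 5.2 (a two-class queue).** The two-class model simulated in [10] has $M=\operatorname{diag}(2,1)$, $\Gamma=\operatorname{diag}(1,2)$, $v=(1/2,1/2)'$, identity $\sigma$ and cylindrical noise. By Corollary 1.5, the fraction of time with a nonempty queue satisfies the full LDP. By Theorem 1.4, the same model has a smooth bounded observable that satisfies the limit theorems of [10] but no LDP.

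## Appendix A. Proofs of the lemmas in Section 2

### A.1. Proof of Lemma 2.1

For all $x,y$ there is $b\in[0,1]$ with $g(x)-g(y)=-(bM_++(1-b)M)(x-y)$. Hence, for some $\kappa>0$,
$$\langle Q(x-y),g(x)-g(y)\rangle\le-\kappa\|x-y\|^2.$$
The noise cancels in $X^x-X^y$, so this gives the contraction in (2.1).

Let $O_t=\int_0^te^{-(t-s)}\sigma\,dZ_s$ and $Y=X^0-O$. Then $\dot Y=g(Y+O)+O$, so almost everywhere
$$\tfrac{d}{dt}\|Y_t\|\le-\kappa\|Y_t\|+\|g(O_t)+O_t\|.$$
The vectors $O_t$ are $\alpha$-stable with bounded scale, and $\alpha>1$. Hence $C_0:=\sup_t\mathbb E\|X^0_t\|<\infty$.

Now $\|X^x_t\|\le e^{-\kappa t}\|x\|+\|X^0_t\|$. Markov's inequality gives (2.2) and (2.3), with $C_1=C_0/(1-e^{-\kappa})$ and $r_0=\max(2,4C_1)$. ∎

### A.2. Proof of Lemma 2.2

**Case 1: rotationally symmetric noise.** For $x\in B_r$ and $y\in B_{Ar}$, (2.4) gives $p_1(x,\cdot)\le C_rp_1(y,\cdot)$. The first unit of time contributes at most $\|h\|_\infty$ to $S_t$. The Markov property at time $1$ gives (i).

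For (ii), the contraction gives $\|\varphi_s(x)\|\le e^{-\kappa}\|x\|+C$ for $s\in[1,2]$. So for $\|z\|>r$,
$$
1+\|z-\varphi_s(x)\|\ge c\|z\|,\qquad1+\|z-\varphi_s(y)\|\le C\|z\|,
$$
with constants independent of $r$. By (2.4), $p_s(x,z)\le Cp_s(y,z)$ for all $z\notin B_r$. The event $E^x_{s,l}$ depends only on the path from time $s$ onward, and it requires $X^x_s\notin B_r$. The Markov property at time $s$ gives (ii), even with $\delta=0$.

**Case 2: $h$ satisfies (1.4).** By (2.1),
$$\|X^x_t-X^y_t\|\le(A+1)re^{-\kappa t}.$$
Since $2+e^{-\kappa}(A+1)\le A$, for $t\ge1$ the event $X^x_t\in B_{2r}$ implies $X^y_t\in B_{Ar}$. Since $h$ is Lipschitz, $|S^x_t-S^y_t|\le Cr$. This proves (i).

For (ii), fix $\eta\in(0,1)$ and put $t_*=\kappa^{-1}\log(2(A+1)r^\eta)$. For $t\ge t_*$,
$$
\|X^x_t-X^y_t\|\le\tfrac12r^{1-\eta}e^{-\kappa(t-t_*)}\le r/2 .
$$
Suppose in addition that $s\le t\le s+l-1$ and that $E^x_{s,l}$ occurs. Then the segment joining $X^x_t$ and $X^y_t$ avoids $B_{r/2}$, and (1.4) gives $|\nabla h|\le C_\eta r^{-1+\eta}$ on it. Hence
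$$|h(X^x_t)-h(X^y_t)|\le C_\eta e^{-\kappa(t-t_*)}.$$
The remaining times in $[0,s+l]$ have measure at most $t_*+3$. Therefore, on $E^x_{s,l}$,
$$
|S^x_{s+l}-S^y_{s+l}|\le2\|h\|_\infty\kappa^{-1}\eta\log r+C_\eta,\qquad X^y_{s+l}\in B_{Ar}.
$$
Choosing $\eta$ with $2\|h\|_\infty\eta\le\kappa\delta$ proves (ii). ∎

### A.3. Proof of Lemma 2.3

The Markov property gives $b_r(t+s)\ge b_r(t)b_r(s)$. By (2.2),
$$\tfrac12e^{-\|h\|_\infty t}\le b_r(t)\le e^{\|h\|_\infty t},\qquad t\ge1.$$
By Fekete's lemma, $\Lambda_r=\lim_tt^{-1}\log b_r(t)$ exists, and $b_r(t)\le e^{\Lambda_rt}$ for $t\ge1$.

If $r'\ge r$, then (2.3) gives $b_r(t+t_0)\ge\frac12e^{-\|h\|_\infty t_0}b_{r'}(t)$ for a fixed $t_0$. So $\Lambda_r$ is nonincreasing in $r$. Lemma 2.2(i) gives
$$b_r(t)\le\sup_{x\in B_r}P^h_t(x,B_r)\le C_rb_{Ar}(t),$$
so $\Lambda_r\le\Lambda_{Ar}$. Thus $\Lambda_r$ does not depend on $r$, and the first bound in (2.5) holds.

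For the second bound, take the infimum over $y$ in Lemma 2.2(ii), and use $b_{Ar}(s+l)\le e^{\Lambda(h)(s+l)}$. ∎

### A.4. Proof of Lemma 2.4

This is a classical argument. If $(u,w)\in\mathcal A$ and $\inf u>0$, put $f=-w/u$. Then $e^{S^x_t(f)}u(X^x_t)$ is a martingale, so $\bar\Lambda(f)=0$. This gives $I(\pi)\le\sup_f\{\pi(f)-\bar\Lambda(f)\}$.

Conversely, let $\lambda>\bar\Lambda(f)$. The function
$$u(x)=\int_0^\infty e^{-\lambda t}\,\mathbb E\,e^{S^x_t(f)}\,dt$$
is bounded above and away from zero. By the Feynman–Kac formula, $(u,w)\in\mathcal A$ with $w=(\lambda-f)u-1$. Since $-w/u\ge f-\lambda$, we get $I(\pi)\ge\pi(f)-\lambda$. ∎

## Appendix B. Proof of Lemma 3.2

Let $h_R=h$ on $B_R$ and $h_R=-\|h\|_\infty$ outside $B_R$. Then $h_R\le h$. Apply the strong Markov property at the first visit to $B_R$. Proposition 3.1 and the bound $\Lambda(h)\ge-\|h\|_\infty$ then give $\bar\Lambda(h_R)\le\Lambda(h)$. By Lemma 2.4, $\pi(h_R)-I(\pi)\le\Lambda(h)$ for every $\pi$. Letting $R\to\infty$, we get $\pi(h)-I(\pi)\le\Lambda(h)$.

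For the reverse inequality, consider the exponent of the killed process,
$$
\Lambda^R(f)=\lim_{t\to\infty}\frac1t\log\sup_{x\in B_R}\mathbb E\big[e^{S^x_t(f)};\,X^x_s\in B_R\text{ for all }s\le t\big]\ \le\ \bar\Lambda(f).
$$
Given $\delta>0$, choose $t\ge1$ with $b_{r_0}(t)\ge2e^{(\Lambda(h)-\delta)t}$. The probability of leaving $B_R$ by time $t$ tends to zero as $R\to\infty$, uniformly over starting points in $B_{r_0}$. So for large $R$, the killed kernel gives $B_{r_0}$ a mass of at least $e^{(\Lambda(h)-\delta)t}$ from each such point. By iteration,
$$\Lambda^R(h)\ge\Lambda(h)-\delta .$$

On the Banach space of bounded Borel functions, $\Lambda^R$ is convex and monotone, and $\Lambda^R(f+b)=\Lambda^R(f)+b$ for constants $b$. It is therefore finite and Lipschitz. By the Hahn–Banach theorem it has a subgradient $\pi$ at $h$:
$$
\pi(f)-\Lambda^R(f)\le\pi(h)-\Lambda^R(h)=:c_*\qquad\text{for all }f. \tag{B.1}
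$$
The listed properties imply that the linear functional $\pi$ is positive and that $\pi(1)=1$.

To prove countable additivity, let $F_n\downarrow\emptyset$. The functions $u_n=\int_0^1P_s\mathbf 1_{F_n}\,ds$ are continuous by the strong Feller property, and they decrease to zero. By Dini's theorem, for every $N>0$,
$$
\Lambda^R(N\mathbf 1_{F_n})\le\log\big(1+e^N\sup_{B_R}u_n\big)\to0 .
$$
So (B.1) gives $\limsup_n\pi(F_n)\le c_*/N$ for every $N$. Hence $\pi$ is a probability measure.

By (B.1) and Lemma 2.4, $I(\pi)\le c_*$. Therefore $\pi(h)-I(\pi)\ge\Lambda^R(h)\ge\Lambda(h)-\delta$. ∎

## Appendix C. Proofs of the lemmas in Section 4

We use Gronwall's inequality in the following form. Suppose that $\dot\gamma=g(\gamma)$ on an interval containing $t$, and that $|W_u-W_t|\le b$ on that interval. Then, for $u$ in the interval and on either side of $t$,
$$
|X_u-\gamma(u)|\le\big(|X_t-\gamma(t)|+b\big)e^{L|u-t|}. \tag{C.1}
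$$

### C.1. Proof of Lemma 4.1

Put $\delta=\rho e^{-4La}=e^{(K-128L)a}$. Write $W=W^\flat+W^\sharp$, where $W^\sharp$ is the sum of the jumps of size greater than $\delta$. The two parts are independent, and $W^\flat$ is a martingale. Consider the event on which:

- $\sup_{t\le3a}|W^\flat_t|\le\delta$;
- $W^\sharp$ has exactly two jumps in $[0,3a]$, namely $z_1\mathbf u_1$ at a time $\tau_1\in(0,1)$ and $z_2\mathbf u_2$ at a time $\tau_2\in(a,a+1)$, with $|z_i+Re^{-m_i\tau_i}|\le\delta$ for $i=1,2$.

By Doob's inequality, the first condition fails with probability at most $Ca\delta^{-\alpha}=o(1)$. The expected number of jumps of $W^\sharp$ in $[0,3a]$ is also $O(a\delta^{-\alpha})$. The prescribed jumps have absolute values in $(\delta,2R)$, where the Lévy densities are at least $cR^{-1-\alpha}$. So the event has probability at least
$$c(\delta R^{-1-\alpha})^2=c\,e^{-2(\alpha K+128L)a}.$$

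On this event, $|X^x_{\tau_1}-\gamma_1(\tau_1)|\le C(1+|x|+\delta)\le C\delta$ for large $a$. Apply (C.1) with $\gamma_1$ on $[\tau_1,\tau_2)$, and then with $\gamma_2$ on $[\tau_2,3a]$. The distance to the relevant curve stays below
$$C\delta e^{3La}=C\rho e^{-La}\le\rho/2.$$
Thus $h_a(X^x_t)=1$ on $[1,a]\cup[a+1,3a]$, and $\mathcal E^x_{3a}(h_a)\ge1-2/(3a)\ge0.95$. ∎

### C.2. Proof of Lemma 4.2

Write $a,R,\hat R,\rho$ for the quantities of index $n$. Put $\Delta=t'-t$ and $N=N_n(t,t']$. The left side of (4.6) is at most $2a+1\le\min(2w_n,3a)$. So we may assume that
$$N\le1,\qquad\Delta\le60a .$$

If $N=1$, let $\tau$ be the alarm time. If $N=0$, let $\tau$ be any continuity point of $W$ in $(t,t')$. Put $\zeta=W_\tau-W_{\tau-}$. This vector has at most one nonzero coordinate, and it vanishes if $N=0$.

Between consecutive alarms or integer times, $W$ oscillates by at most $2\rho$. Hence its oscillation on each of $[t,\tau)$ and $[\tau,t']$ is at most $2\rho(\Delta+2)\le124a\rho$. If $N=0$, the same bound holds on all of $[t,t']$. The errors given by (C.1) below are therefore at most
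$$
\eta:=125\,a\rho\,e^{60La}=125\,ae^{-La}\hat R .
$$
By taking $a_1$ large, we make $\eta/\hat R$ as small as needed, for all $n$ at once.

**Case 1: $j\neq j'$.** Suppose that $N=0$. Apply (C.1) from the endpoint that lies in $\mathcal D_n$. The other endpoint is then within $\eta$ of some $\gamma_i(u)$ with $u\le63a$, so its norm is at least $\hat R_n/2$. But it lies in a tube of smaller index, which contradicts (4.2). Hence $N=1$, and the left side of (4.6) is at most $1+a_n+a_{n-1}=w_n$.

**Case 2: $j=j'=n$.** Let $(i,s)$ and $(i',s')$ be the labels of $X^x_t$ and $X^x_{t'}$. If $N=1$ and $i=1$, then $\psi(X^x_t)\ge0$, and the left side of (4.6) is at most $1+a\le w_n$.

It remains to treat $N=0$, and $N=1$ with $i=2$. Put
$$u=s+\tau-t\in[0,63a],\qquad u'=s'-(t'-\tau)\in[-60a,3a].$$
Apply (C.1) forward from $t$ and backward from $t'$. This gives $|X^x_{\tau-}-\gamma_i(u)|\le\eta$ and $|X^x_\tau-\gamma_{i'}(u')|\le\eta$. Hence
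$$
|\gamma_{i'}(u')-\gamma_i(u)-\zeta|\le2\eta .
$$
We read off the first two coordinates.

(a) If $\zeta_1=0$, then $R|e^{-m_1u'}-e^{-m_1u}|\le2\eta$. Dividing by $Re^{-m_1u}\ge\hat R$ gives $|e^{-m_1(u'-u)}-1|\le2\eta/\hat R$. Hence $|u'-u|\le1/20$.

(b) If $\zeta_2=0$, then $i=i'$, since otherwise the second coordinates would differ by at least $\hat R>2\eta$. If moreover $i=2$, the argument of (a), with $m_2$ in place of $m_1$, gives $|u'-u|\le1/20$.

When $N=0$, both (a) and (b) apply. When $N=1$ and $i=2$, at least one of them applies. In either situation, $i'\le i$ and $|u'-u|\le1/20$. Since $u'-u=s'-s-\Delta$ and $\Delta\ge1$,
$$
1+\psi(X^x_{t'})-\psi(X^x_t)\le1+s-s'\le1-\Delta+\frac1{20}\le\frac\Delta{20}.
$$
This proves (4.6). ∎
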